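# Binary Signaling as a Game: Stackelberg Equilibria beyond Gaussian Noise and Randomized Nash Equilibria in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peak-limited binary signaling becomes a game when the transmitter and the receiver disagree on priors or costs. Sarıtaş, Gezici and Yüksel solved this game for deterministic signals in Gaussian noise. For the scalar channel, we remove one of these two restrictions from each of their equilibrium theorems.

In the Stackelberg game with deterministic signals, we allow any noise density $e^{-\psi}$ with $\psi$ even, continuously differentiable and strictly convex. The Gaussian classification of equilibria persists for all priors, costs and power limits if and only if $1/\psi'$ is convex on $(0,\infty)$.

In the Nash game with Gaussian noise, we allow arbitrary randomization and determine exactly when an informative equilibrium exists. If the players strictly prefer the same decision under each hypothesis, every informative equilibrium consists of $n+1$ alternating signal levels and a detector with $n$ thresholds, and every $n$ up to some $n_{\max}\ge2$ occurs. Here $n_{\max}$ is infinite exactly when the receiver's likelihood ratio threshold $\tau$ equals one. We find its leading-order growth, with the exact constant, as the power grows and as $\tau\to1$.

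## I. INTRODUCTION

A sensor and the detector it reports to may be designed from different models, or may serve different interests. Signal design is then a strategic problem, whose answer depends on whether the sensor can commit to its policy. The binary version was formulated and solved in [1] for Gaussian noise and one signal level per hypothesis. We ask how much of that solution is due to these two assumptions. We begin with the model and then turn to earlier work.

### A. Preliminaries

Under hypothesis $\mathcal H_i$, $i\in\{0,1\}$, the receiver observes
$$Y=S_i+N,\qquad S_i\in I_i\triangleq[-a_i,a_i],\qquad a_i=\sqrt{P_i}>0 .$$
The noise is independent of the signal. It has density $f=e^{-\psi}$ and tail $\bar F(x)=\int_x^\infty f$. We assume throughout:

**(A)** $\psi:\mathbb R\to\mathbb R$ is even, continuously differentiable and strictly convex.

A decision rule is a measurable $\delta:\mathbb R\to[0,1]$, the probability of deciding $\mathcal H_1$. Rules that agree almost everywhere are identified. Let $\mathsf P_{ji}$ be the probability of deciding $\mathcal H_j$ under $\mathcal H_i$. Player $j\in\{t,r\}$ has positive priors $\pi_0^j,\pi_1^j$ and minimizes the Bayes risk
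$$r^j=\pi_0^jC_{00}^j+\pi_1^jC_{11}^j+\pi_0^j(C_{10}^j-C_{00}^j)\mathsf P_{10}+\pi_1^j(C_{01}^j-C_{11}^j)\mathsf P_{01}.$$

In a **Nash equilibrium**, each policy is a best response to the other. In a **Stackelberg equilibrium**, the transmitter minimizes $r^t$ knowing that the receiver will best respond. An equilibrium is *informative* if $\mathsf P_{11}\ne\mathsf P_{10}$.

As in [1], put $\zeta=\operatorname{sgn}(C^r_{01}-C^r_{11})$ and
$$\tau=\frac{\pi_0^r(C_{10}^r-C_{00}^r)}{\pi_1^r(C_{01}^r-C_{11}^r)},\qquad k_0=\pi_0^t\zeta(C_{10}^t-C_{00}^t)\tau^{-1/2},\qquad k_1=\pi_1^t\zeta(C_{01}^t-C_{11}^t)\tau^{1/2}.$$
We assume $0<\tau<\infty$, since otherwise a constant decision is optimal whatever is sent. Every real pair $(k_0,k_1)$ arises from some transmitter costs.

Exchanging the names of the two decisions changes the sign of $\zeta$ and preserves $\tau,k_0,k_1$, so we take $\zeta=1$. The receiver then maximizes the *payoff* $\mathsf P_{11}-\tau\mathsf P_{10}$, and
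$$r^t=\text{const}+k_0\tau^{1/2}\mathsf P_{10}-k_1\tau^{-1/2}\mathsf P_{11}.\tag{1}$$
Thus $k_i>0$ means that the players strictly prefer the same decision under $\mathcal H_i$. Exchanging the indices $0$ and $1$ everywhere replaces $\tau$ by $1/\tau$, so statements made for $\tau\ge1$ lose no generality.

### B. Related Literature

The closest works are [1] and its journal version [2], which adds vector Gaussian channels and an average power constraint. Both use deterministic signals. Prior mismatch with quadratic costs is treated in [3]. Randomization under commitment is the subject of Bayesian persuasion [4], [5]. Log-concave noise appears in the costly signaling model of [6], which concerns pure equilibria with a continuum of types.

Our Nash result resembles the theorem of Crawford and Sobel [7], in which equilibria of every size up to a maximum exist. There the size counts the cells of a continuous source, whereas here the source is a single bit. Blume and Board [8] study bounded messages in Gaussian noise with a continuum of receiver actions. Hernández and von Stengel [9] show that receiver-optimal codes are equilibria for discrete channels. Our existence proof uses a constrained form of that idea.

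Several tools are borrowed. Combining equioscillation with total positivity [10] is standard in the theory of $n$-widths [11]. Analyticity and zero counting are used for peak-limited capacity in [12], [13]. Equally spaced Gaussian mixtures appear in [14], and the approximation of mixtures by Gauss quadrature in [15].

### C. Two Motivating Setups

We use the two examples of [1].

*1) Subjective Priors:* The costs are common and the priors differ. Then $k_0,k_1>0$ and $k_1/k_0=\pi_1^t\pi_0^r/(\pi_0^t\pi_1^r)$.

*2) Biased Transmitter Cost Function:* The priors are common and the receiver minimizes the error probability. The transmitter wants a correct decision with probability $\alpha$ and an incorrect one otherwise. Then $\tau=\pi_0/\pi_1$ and $k_0=k_1=\sqrt{\pi_0\pi_1}(2\alpha-1)$.

### D. Contributions

1. For deterministic signals, we extend the Stackelberg theorem [1, Thm. 3.1] to every noise in class (A) for which $1/\psi'$ is convex on $(0,\infty)$. We prove that it extends to no other noise in that class (Theorem 3.1).
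2. For Gaussian noise, we extend the Nash theorem [1, Thm. 4.1] to all randomized policies.
   - We determine when an informative equilibrium exists, and list all of them when $k_0k_1<0$ (Theorem 4.1).
   - For $k_0,k_1>0$, we find the form of every informative equilibrium and an exact criterion for each form to occur (Theorem 4.2). We count the forms asymptotically (Theorem 4.3). The uniqueness found in [1] for this case never survives randomization.

Sections II, III and IV treat the team, Stackelberg and Nash setups, and Section V concludes.

## II. TEAM SETUP ANALYSIS

In this section and the next, the signals are deterministic and $\tau\ge1$. By translation and reflection, the risks under the receiver's best response depend only on $d=|S_1-S_0|\in[0,d_{\max}]$, where $d_{\max}=a_0+a_1$. Write $r(d)$ for the transmitter's risk. If $\tau=1$ and $d=0$, the receiver is indifferent, and we let it toss a fair coin.

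Put $\lambda=\ln\tau$ and $d_0=\lambda/\psi'(\infty)$, with $d_0=0$ if $\psi'$ is unbounded. For $S_0=0$ and $S_1=d>0$, the log-likelihood ratio $\psi(y)-\psi(y-d)$ increases strictly from $-d\psi'(\infty)$ to $d\psi'(\infty)$. So for $0<d\le d_0$ the receiver always decides $\mathcal H_0$. For $d>d_0$ there are unique $u=u(d)$ and $v=v(d)$ with
$$u-v=d,\qquad \psi(u)-\psi(v)=\lambda,\tag{2}$$
and then $\mathsf P_{10}=\bar F(u)<\bar F(v)=\mathsf P_{11}$. Define
$$\rho(d)=\psi'(v)/\psi'(u).$$
If $\tau=1$, then $u=-v=d/2$ and $\rho=-1$. If $\tau>1$, then $u>|v|$ and $|\rho|<1$.

The following fact is standard. We include the proof for the formula it provides.

**Theorem 2.1.** *Under (A), with common priors and costs, the optimal deterministic signals are informative if and only if $d_{\max}>d_0$. In that case $d^*=d_{\max}$.*

*Proof.* Since $\psi'(u)>\psi'(v)$, the implicit function theorem applies to (2). It gives $u'=\rho v'$ and $v'=-1/(1-\rho)$. Using $f(v)=\tau f(u)$ in (1), we obtain, for arbitrary $k_0,k_1$,
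$$r'(d)=\frac{\tau^{1/2}f(u)}{1-\rho(d)}\,\bigl(k_0\rho(d)-k_1\bigr),\qquad d>d_0.\tag{3}$$
If $\tau>1$, then $u,v\to\infty$ as $d\downarrow d_0$, because (2) has no solution at $d_0$. Together with the coin convention, this makes $r$ continuous on $[0,\infty)$. In the team setup $k_0=k_1>0$, so (3) is negative. ∎

## III. STACKELBERG GAME ANALYSIS

Since $r$ is continuous, a Stackelberg equilibrium exists. It is non-informative if $d_{\max}\le d_0$. If $\tau=1$, then (3) gives $d^*=d_{\max}$ for $k_0+k_1>0$, $d^*=0$ for $k_0+k_1<0$, and indifference otherwise. The remaining case is the substance of [1, Thm. 3.1].

**Table I.** Stackelberg separation for $\tau>1$ and $d_{\max}>d_0$. Here $u,v$ are evaluated at $d_{\max}$, and $d^\circ$ is a solution of $\rho(d^\circ)=k_1/k_0$ that does not depend on $d_{\max}$.

| | $k_0<k_1$ | $k_0\ge k_1$ |
|---|---|---|
| $k_0+k_1<0$ | $d^*=\min\{d_{\max},d^\circ\}$ | $d^*=0$ |
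| $k_0+k_1\ge0$ | $d^*=d_{\max}$ | $d^*=d_{\max}$ if $k_1\bar F(v)>k_0\tau\bar F(u)$, and $d^*=0$ otherwise |

**Theorem 3.1.** *Let the signals be deterministic and let (A) hold. The upper right and lower left cells of Table I always give an equilibrium. Moreover, the following are equivalent.*

*(a) The function $1/\psi'$ is convex on $(0,\infty)$.*

*(b) Table I gives an equilibrium for all $\tau>1$, all $k_0,k_1$, and all $d_{\max}>d_0$.*

*(c) For all $\tau>1$ and all $k_0,k_1$, an equilibrium separation with $d_0<d^*<d_{\max}$ remains one whenever $d_{\max}$ is increased.*

*Proof.* The affine function $z\mapsto k_0z-k_1$ equals $k_0-k_1$ at $z=1$ and $-(k_0+k_1)$ at $z=-1$. So it is positive on $(-1,1)$ in the upper right cell, and negative there in the lower left cell. The first assertion follows from (3).

*Step 1: reformulation of (a).* Define $\gamma(s)=\psi'(x)$, where $x\ge0$ and $s=\psi(x)-\psi(0)$. Let $h_\lambda(s)=\gamma(s)/\gamma(s+\lambda)$. By (2),
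$$\rho(d)=\operatorname{sgn}(v)\,h_\lambda\bigl(\psi(v)-\psi(0)\bigr).\tag{4}$$
Since $v'<-1/2$, the point $v$ decreases from $+\infty$ to $-\infty$ as $d$ runs through $(d_0,\infty)$.

If $1/\psi'$ is convex or $\ln\gamma$ is concave, then both functions are locally Lipschitz on $(0,\infty)$. In that case $ds=\psi'(x)\,dx$ gives
$$(\ln\gamma)'(s)=-(1/\psi')'(x)\quad\text{almost everywhere.}$$
So (a) is equivalent to concavity of $\ln\gamma$. Concavity makes every $h_\lambda$ nondecreasing. Conversely, the inequalities $h_\lambda(s)\le h_\lambda(s+\lambda)$ say that the continuous function $\ln\gamma$ is midpoint concave. Hence (a) holds if and only if $h_\lambda$ is nondecreasing for every $\lambda>0$.

*Step 2: (a) implies (b) and (c).* We have $h_\lambda(s)\uparrow1$ as $s\to\infty$. Otherwise $\gamma$ would grow at least exponentially, contradicting $\int_1^\infty ds/\gamma(s)=\infty$, which holds because $ds/\gamma=dx$. By (4), $\rho$ is continuous and nonincreasing, with limits $1$ at $d_0$ and $-1$ at infinity.

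In the upper left cell, $k_0<-|k_1|$, so $d^\circ$ exists. By (3), $r$ is nonincreasing before $d^\circ$ and nondecreasing after it.

In the lower right cell, $k_0\ge0$, so $r'$ cannot pass from negative to positive. Some endpoint of $[0,d_{\max}]$ is therefore optimal. The choice between the endpoints is decided by
$$r(d_{\max})-r(0)=\tau^{-1/2}\bigl(k_0\tau\bar F(u)-k_1\bar F(v)\bigr).$$
This proves (b).

For (c), note that $r'(d^*)=0$. If $k_0<0$, this makes $d^*$ a global minimizer of $r$. If $k_0=0$, then $k_1=0$ and $r$ is constant. If $k_0>0$, then $r'\ge0$ on $(d_0,d^*)$, with strict inequality near $d_0$. This gives $r(d^*)>r(0)$, so that case cannot occur.

*Step 3: if (a) fails, so do (b) and (c).* Choose $\lambda>0$ and $s_1<s_2$ with $h_\lambda(s_1)>h_\lambda(s_2)$. We may assume that $s_1$ maximizes $h_\lambda$ on $[0,s_2]$. Put $H=h_\lambda(s_1)\in(0,1)$ and $\tau=e^\lambda$.

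Let $d_1<d_2$ be the separations at which $v<0$ and $\psi(v)-\psi(0)$ equals $s_1$ and $s_2$, respectively. By (4), $-\rho\le H$ on $(d_0,d_2]$, with equality at $d_1$ and strict inequality at $d_2$.

Take $k_0=-1$ and $k_1=\theta\in(0,H]$, which lies in the upper left cell. Let $r_\theta$ be the risk, normalized by $r_\theta(0)=0$. Its derivative has the sign of $-\rho-\theta$. Hence $r_H(d_2)<r_H(d_1)=\min_{[0,d_1]}r_H$. Since $r_\theta\to r_H$ uniformly as $\theta\to H$, some $\theta<H$ satisfies
$$r_\theta(d_2)<\min_{[0,d_1]}r_\theta.\tag{5}$$
For this $\theta$, we have $r_\theta'(d_1)>0$, while $r_\theta'<0$ just above $d_0$, where $v>0$. So for $d_{\max}=d_1$, every equilibrium separation lies in $(d_0,d_1)$. By (5), none of them is optimal for $d_{\max}=d_2$. This contradicts (c). It also excludes the formula $\min\{d_{\max},d^\circ\}$ for every fixed $d^\circ$. ∎

**Remark 3.1.** Let $\kappa=k_1/k_0\in(-1,1)$. Solving (2) together with $\psi'(v)=\kappa\psi'(u)$ gives closed forms.

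- *Generalized Gaussian noise.* Let $\psi=|x|^p/p+\text{const}$ with $p>1$. Then $1/\psi'=x^{1-p}$ is convex. With $b=\operatorname{sgn}(\kappa)|\kappa|^{1/(p-1)}$,
$$d^\circ=(1-b)\left(\frac{p\ln\tau}{1-|b|^p}\right)^{1/p}.$$
For $p=2$ this equals $\sqrt{2\ln\tau\,(k_0-k_1)/(k_0+k_1)}$, the value in [1].
- *Logistic noise.* Here $1/\psi'=\coth(x/2)$ is convex and $d_0=\ln\tau$. With $b=\sqrt{(\tau-1)/(\tau-\kappa^2)}$, we get $d^\circ=2\operatorname{artanh}b-2\operatorname{artanh}(\kappa b)$.

The density $f\propto\exp(\cos x-x^2/2)$ satisfies (A) but not (a), since $(1/\psi')'$ vanishes at $\pi$ and is negative at $2\pi$. Log-concavity alone is therefore not enough.

**Remark 3.2 (perturbations).** Fix the receiver and $d_{\max}>d_0$, and assume only (A). At the team point, $d_{\max}$ is the unique minimizer of $r$, and $r'(d_{\max})<0$. By (1) and (3), both properties persist under small changes of $(k_0,k_1)$.

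If also (a) holds, $\tau>1$ and $k_0>0$, then $d_{\max}$ is optimal exactly when
$$k_1/k_0\ \ge\ \tau\bar F(u)/\bar F(v).\tag{6}$$
The right side is below one by Theorem 2.1. By l'Hôpital's rule, it tends to $\rho(d_0+)=1$ as $d_{\max}\downarrow d_0$. Thus the sensitivity to perturbations discussed in [1] is a failure of uniformity in the power limit.

### A. Motivating Examples

Let $d_{\max}>d_0$.

*1) Subjective Priors:* Under (a) and for $\tau>1$, full separation is optimal exactly when $\pi_1^t\pi_0^r/(\pi_0^t\pi_1^r)$ reaches the threshold in (6). Otherwise the equilibrium is non-informative.

*2) Biased Transmitter Cost Function:* For every noise in (A), formula (3) gives full separation if $\alpha>1/2$ and a non-informative equilibrium if $\alpha<1/2$.

## IV. NASH GAME ANALYSIS

From now on the noise has the standard Gaussian density $\varphi$. For variance $\sigma^2$, read $a_i=\sqrt{P_i}/\sigma$. The transmitter may draw $S_i$ from any probability measure $\mu_i$ on $I_i$. Put
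$$g=\varphi*\delta,\qquad\nu=\mu_1-\tau\mu_0,\qquad D=\varphi*\nu.$$
Both $g$ and $D$ are real analytic. Write $M=\mathsf P_{11}=\int g\,d\mu_1$ and $m=\mathsf P_{10}=\int g\,d\mu_0$.

By (1), the transmitter best responds exactly when $\mu_1$ is carried by the maximizers of $k_1g$ on $I_1$, and $\mu_0$ by the minimizers of $k_0g$ on $I_0$. The receiver's payoff is $M-\tau m=\int\delta D$. If $D\not\equiv0$, its unique best response is $\delta=\mathbf 1\{D>0\}$.

In an informative equilibrium, $D$ takes both signs. Indeed, $D\equiv0$ would force $\tau=1$ and $M=m$, and a nonzero $D$ of one sign would make $\delta$ constant. Since $\int D=1-\tau$, every informative equilibrium satisfies
$$M-\tau m>\max\{0,1-\tau\},\qquad\text{and hence}\qquad M>m.\tag{7}$$

We record signs by *words*. A word is an alternating string $w=w_0\cdots w_n$ of zeros and ones, and $n$ is its *order*. Write $w'\preceq w$ if $w'=w$ or $w'$ is shorter than $w$.

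- A signed measure has *type* $w$ if $\mathbb R$ splits into consecutive intervals, one for each letter, on which the measure is nonnegative for the letter 1 and nonpositive for the letter 0. Single points count as intervals.
- A function *shows* $w$ if there are $x_0<\dots<x_n$ at which it is positive for $w_i=1$ and negative for $w_i=0$.
- A rule *has word* $w$ if it takes the values $w_0,\dots,w_n$ on the intervals cut out by $n$ distinct thresholds.

We use two classical facts.

**(V)** *Variation diminishing* [10, Ch. 5]. Suppose that the sum of a finite signed measure and a bounded density has type $w$. If its convolution with $\varphi$ shows $w'$, then $w'\preceq w$.

**(Z)** *Descartes' rule for exponential sums* [16, Part V]. Let $x_0<\dots<x_n$. The number of real zeros of a nonzero sum $\sum_ic_i\varphi(y-x_i)$, counted with multiplicity, is at most the number of sign changes of $(c_i)$. Near $-\infty$, the sum has the sign of its first nonzero coefficient.

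**Theorem 4.1.** *Let the noise be Gaussian, let $0<\tau<\infty$, and allow randomized policies.*

*(i) A non-informative equilibrium always exists. An informative one exists if and only if $a_i<a_{1-i}$ for every $i$ with $k_i<0$.*

*(ii) Let $k_0<0<k_1$ and $a_0<a_1$. The deterministic pairs $(S_0,S_1)=\pm(a_0,a_1)$, with their likelihood ratio tests, are informative equilibria. There are others if and only if $\tau>e^{-(a_1^2-a_0^2)/2}$. These have $\delta=\mathbf 1\{|y|>t\}$ and $\mu_i(\{\pm a_i\})=(1\pm z_i)/2$, where $z_0\in[-1,1]$ is arbitrary and $t>0$, $z_1$ are determined by*
$$\frac{\cosh a_1t}{\cosh a_0t}=\tau e^{(a_1^2-a_0^2)/2},\qquad z_1\tanh a_1t=z_0\tanh a_0t.\tag{8}$$
*The case $k_1<0<k_0$ follows by exchanging the indices.*

*Proof.* (i) Equal signals and an optimal constant rule form an equilibrium.

Consider an informative equilibrium. If $k_0<0$, then $m=\max_{I_0}g$, and $M>m$ forces $a_1>a_0$. If $k_1<0$, then $M=\min_{I_1}g$, and $M>m$ forces $a_0>a_1$.

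Conversely, suppose the condition holds, so that at most one $k_i$ is negative. Take $(S_0,S_1)=(-a_0,a_1)$ if neither is negative, $(a_0,a_1)$ if $k_0<0$, and $(-a_0,-a_1)$ if $k_1<0$. In each case $S_0<S_1$, so the receiver's response makes $g$ strictly increasing. Both signals are then best responses.

(ii) In an informative equilibrium, $g=M>\max_{I_0}g$ on the support of $\mu_1$. This support therefore misses $I_0$, and $\nu$ has type $101$. By (V), $\delta$ has word $01$, $10$ or $101$. In the first two cases $g$ is strictly monotone, which gives the deterministic pairs.

In the third case, $\delta=\mathbf 1\{|y-b|>t\}$ and $g$ increases strictly with $|x-b|$. So $\mu_1$ is carried by $\{\pm a_1\}$. It charges both points, since otherwise $\nu$ would have type $01$ or $10$. Hence $b=0$, and $\mu_0$ is carried by $\{\pm a_0\}$. Adding and subtracting the equations $D(\pm t)=0$ gives (8).

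The ratio in (8) increases strictly from $1$ to $\infty$, which gives the condition on $\tau$. Conversely, (8) implies $|z_1|<1$ and $D(\pm t)=0$. By (Z), $D>0$ exactly on $\{|y|>t\}$, so these policies form an equilibrium. ∎

**Remark 4.1.** The parameters $\xi_i$ of [1] have the same signs as the $k_i$. By (i), the entries "no equilibrium" in [1, Table III] should be read as "no informative equilibrium", and randomization does not change them. When some $k_i=0$, informative equilibria can coexist with the non-informative one listed there.

We now turn to $k_0,k_1>0$, which includes the team setup. A *$w$-grid* is a sequence $x_0<\dots<x_n$ with $x_i\in I_{w_i}$. An equilibrium has *pattern* $w$ if $\delta$ has word $w$ and, for some $w$-grid, the support of $\mu_j$ is $\{x_i:w_i=j\}$ for $j=0,1$. For words of order at least one, define
$$\tau_w=\sup\ \frac{\min_{w_i=1}g(x_i)}{\max_{w_i=0}g(x_i)},\tag{9}$$
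where the supremum is over all $w$-grids and all nonzero rules. This quantity depends only on $w$, $a_0$ and $a_1$.

**Theorem 4.2.** *Let the noise be Gaussian, let $k_0,k_1>0$ and $\tau\ge1$, and allow randomized policies.*

*(i) Every informative equilibrium has a pattern $w$ of some order $n\ge1$, with $x_0=-a_{w_0}$ and $x_n=a_{w_n}$. The equilibrium is determined by $w$ and $\mathsf P_{10}$.*

*(ii) An informative equilibrium with pattern $w$ exists if and only if $\tau<\tau_w$.*

*(iii) If $w$ occurs, so does every shorter word $w'$ of order at least one. The receiver's best equilibrium payoff is strictly larger with pattern $w'$ than with pattern $w$.*

*Proof.* (i) By (7), $g$ is not constant. The sets $X_1=\{x\in I_1:g(x)=M\}$ and $X_0=\{x\in I_0:g(x)=m\}$ are therefore finite and disjoint. They contain the supports of $\mu_1$ and $\mu_0$.

Read the labels of $X_0\cup X_1$ from left to right and merge repeated letters, obtaining a word $w$. The same operation on the two supports gives a word $w''\preceq w$. By (Z), $D$ has finitely many zeros, so $\delta$ has a word $w'$.

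For $m<c<M$, the function $g-c=\varphi*(\delta-c)$ shows $w$, and $\delta-c$ has type $w'$. Also, $D$ shows $w'$ and $\nu$ has type $w''$. Two applications of (V) give
$$w\preceq w'\preceq w''\preceq w,\tag{10}$$
so the three words coincide.

Suppose two consecutive points of $X_0\cup X_1$ both lie in $X_1$. Then $g<M$ somewhere between them. For $c$ close to $M$, the function $g-c$ shows a word longer than $w$, contradicting (V). The same argument applies to $X_0$, with $c$ close to $m$. Thus $X_0\cup X_1$ is a $w$-grid, and all its points are charged because $w''=w$.

If $x_0>-a_{w_0}$, some point of $[-a_{w_0},x_0)$ lengthens the word in the same way. So $x_0=-a_{w_0}$, and likewise $x_n=a_{w_n}$.

Now take a second equilibrium, marked with hats, with the same pattern and $\hat m=m$. By symmetry assume $\hat M\ge M$. Choose a nonzero signed measure $\chi$ on the $n+1$ points $\hat x_i$ such that $\varphi*\chi$ vanishes at the $n$ thresholds of $\delta$. By (Z), its weights are nonzero and alternate in sign, and these zeros are simple and are the only ones. Choose the sign of $\chi$ so that it has type $w$. Then $\delta$ is the unique rule maximizing $\int\delta\,(\varphi*\chi)$. But
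$$\int g\,d\chi\le M\chi^+(\mathbb R)-m\chi^-(\mathbb R)\le\int\hat g\,d\chi .$$
Hence $\hat\delta=\delta$, and the grids agree. Both $\nu$ and $\hat\nu$ solve the linear equations that defined $\chi$. The solution space is one-dimensional, since no nonzero solution has a zero weight. Both positive parts have mass one, so $\nu=\hat\nu$.

(ii) Necessity follows from (7). For sufficiency, consider
$$U(\delta,x)=\min_{w_i=1}g(x_i)-\tau\max_{w_i=0}g(x_i)$$
over all rules and all $x_0\le\dots\le x_n$ with $x_i\in I_{w_i}$. The rules form a weak-\* compact subset of $L^\infty$, and $(\delta,x)\mapsto g(x)$ is jointly continuous. So $U$ attains its maximum $V_w$. Moreover, $V_w>0$ because $\tau<\tau_w$.

Take any maximizer $(\delta,x)$, and let $M$ and $m$ denote the minimum and the maximum in $U$. Then $M>\tau m\ge m$, so neighboring points $x_i$ are distinct.

*Claim.* The rule $\delta$ has word $w$ and is a best response to measures that charge every grid point. Also, $g(x_i)=M$ for $w_i=1$ and $g(x_i)=m$ for $w_i=0$.

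With $x$ fixed, $U$ is the minimum of $\int g\,d(\mu_1-\tau\mu_0)$ over probability measures $\mu_j$ on $\{x_i:w_i=j\}$. This expression is continuous and affine in the rule and in the pair of measures, and both range over compact convex sets. The minimax theorem [17] therefore provides $\mu_0,\mu_1$ against which the receiver's largest payoff is $V_w$. Then
$$V_w\ge\int g\,d\nu\ge M-\tau m=V_w .$$
So $\delta$ is a best response, and $g$ equals $M$ on the support of $\mu_1$ and $m$ on that of $\mu_0$. Since $V_w>0$, we have $D\not\equiv0$ and $\delta=\mathbf 1\{D>0\}$. For $m<c<M$, the function $g-c$ shows $w$, so the chain (10) holds again. Thus $\delta$ has word $w$ and every grid point is charged. This proves the claim.

It remains to show that the transmitter has no profitable deviation. Suppose $g(y)>M$ for some $y\in I_1$, and insert $y$ into the ordered grid. There are two cases.

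- *A neighbor of $y$ has letter 1.* Replace that neighbor by $y$. If it was the only point with letter 1, then $U$ increases, which is impossible. Otherwise we obtain a maximizer with unequal values of $g$ at its points with letter 1, contradicting the claim.
- *No neighbor of $y$ has letter 1.* Then $y$ lies beyond an end point with letter 0. So $g-c$ shows a word longer than $w$, contradicting (V).

The same two cases exclude $g(y)<m$ for $y\in I_0$. We have obtained an informative equilibrium with pattern $w$ and payoff $V_w$.

(iii) The payoff of any equilibrium with pattern $w$ is a value of $U$, so the best one is $V_w$. A shorter word $w'$ is obtained by deleting letters of $w$, and deleting the corresponding grid points cannot decrease $U$. Hence $V_{w'}\ge V_w>0$, and $w'$ occurs. If equality held, a rule with word $w$ would be part of a maximizer for $w'$, contradicting the claim. ∎

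**Remark 4.2.** The rule $\mathbf 1\{|y|>T\}$ with $T\to\infty$, on the grid $(-a_1,0,a_1)$, shows that $\tau_{101}=\infty$. So the patterns $01$, $10$ and $101$ always occur. The first two are the equilibrium of [1] and its mirror image.

Let $n_{\max}\in\{2,3,\dots,\infty\}$ be the supremum of the orders that occur. By Theorem 4.2, there are at least $n_{\max}$ informative equilibria with distinct receiver risks.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $a=\min\{a_0,a_1\}$.*

*(i) $n_{\max}=\infty$ if and only if $\tau=1$.*

*(ii) For fixed $a$ and $\tau\downarrow1$,*
$$n_{\max}\sim\frac{2\Lambda}{\ln\Lambda},\qquad\Lambda=\ln\frac1{\ln\tau}.$$

*(iii) For fixed $\tau>1$ and $a\to\infty$,*
$$n_{\max}=\frac{4a}{\ell_\tau}+O\bigl(\sqrt{\ln a}\bigr),\qquad \ell_\tau^2=2\pi\,\frac{\operatorname{AGM}\bigl(1,\sqrt{1-\tau^{-4}}\bigr)}{\operatorname{AGM}(1,\tau^{-2})},$$
*where AGM is the arithmetic-geometric mean.*

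*Proof. Step 1: a comparison bound.* Let $G=\sum_{j=1}^Jb_j\varphi(\cdot-z_j)$, with distinct $z_j$ and all $b_j>0$. We claim that
$$\max_{[-a,a]}G\le\tau\min_{[-a,a]}G\quad\Longrightarrow\quad n_{\max}\le2J+2.\tag{11}$$
Suppose an equilibrium has order $n\ge2J+3$. The points $x_1,\dots,x_{n-1}$ lie in $[-a,a]$, since each either obeys the smaller amplitude limit or lies between two points that do. Their letters contain the word $0(10)^J$.

By (7), $M/m>\tau$, so we can scale $G$ to satisfy $m<G<M$ on $[-a,a]$. Then $g-G$ shows $0(10)^J$. However, $g-G$ is the convolution of $\varphi$ with a nonnegative density minus $J$ atoms, a measure of type $1(01)^J$. The two words are different and have the same order, contradicting (V).

*Step 2: upper bound for (i) and (ii).* Let $z_j,\omega_j$ be the nodes and weights of the $J$-point Gauss quadrature for $\varphi$. This rule is symmetric, has positive weights, and is exact through degree $2J-1$. Its error on a polynomial is a positive multiple of a value of the $2J$-th derivative, so it never overestimates an even moment. Put
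$$G(x)=\sum_j\frac{\omega_j}{\varphi(z_j)}\varphi(x-z_j)=e^{-x^2/2}\sum_j\omega_je^{xz_j}.$$
Expanding the exponentials gives, for $|x|\le a$,
$$0\le1-G(x)\le e^{-x^2/2}\sum_{i\ge J}\frac{(x^2/2)^i}{i!}\le\frac{(a^2/2)^J}{J!}.$$
By (11), $n_{\max}\le2J+2$ once the last expression is at most $1-1/\tau$. So $n_{\max}$ is finite for $\tau>1$. Stirling's formula gives $n_{\max}\le(2+o(1))\Lambda/\ln\Lambda$ as $\tau\downarrow1$.

*Step 3: lower bound for (i) and (ii).* Let $n\ge a^2$ and $\beta=n^{-1/2}$. The recurrence for the Chebyshev polynomial $T_n$ shows that its coefficients have absolute sum at most $3^n$. Therefore
$$T_n\!\left(\frac{\sin\beta x}{\sin\beta a}\right)=\sum_{|j|\le n}c_je^{\mathrm ij\beta x},\qquad\sum_j|c_j|\le\left(\frac3{\sin\beta a}\right)^n.$$
This function takes the values $\pm1$ alternately at $n+1$ points of $[-a,a]$. Define
$$\eta_n=\frac{e^{-n/2}}2\left(\frac{\sin\beta a}3\right)^n,\qquad\delta(y)=\frac12+\eta_n\sum_{|j|\le n}c_je^{j^2\beta^2/2}e^{\mathrm ij\beta y}.$$
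Since $c_{-j}=\overline{c_j}$ and $j^2\beta^2\le n$, the function $\delta$ is real and takes values in $[0,1]$. Its convolution with $\varphi$ is $\frac12+\eta_nT_n(\sin\beta x/\sin\beta a)$.

Hence some word of order $n$ has $\tau_w\ge(1+2\eta_n)/(1-2\eta_n)>e^{4\eta_n}$. By Theorem 4.2, $n_{\max}\ge n$ whenever $\ln\tau\le4\eta_n$. This gives $n_{\max}=\infty$ at $\tau=1$. Since $\ln(1/\eta_n)=\frac n2\ln n+O(n)$, it also gives the lower bound in (ii).

*Step 4: proof of (iii).* For $\ell>0$, put $q=e^{-2\pi^2/\ell^2}$. Poisson summation and Jacobi's triple product give
$$\Theta_\ell(x)\triangleq\sum_{j\in\mathbb Z}\varphi(x-j\ell)=\frac1\ell\prod_{j\ge1}(1-q^{2j})\Bigl(1+2q^{2j-1}\cos\frac{2\pi x}\ell+q^{4j-2}\Bigr).$$
So $\Theta_\ell$ is largest on $\ell\mathbb Z$ and smallest on $\ell(\mathbb Z+\frac12)$. The ratio of these two values is
$$R(\ell)=\prod_{j\ge1}\left(\frac{1+q^{2j-1}}{1-q^{2j-1}}\right)^2=\frac{\vartheta_3(q)}{\vartheta_4(q)}.$$
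It increases from $1$ to $\infty$ and has a positive derivative. The classical inversion formula [18, Ch. 2] states that $k'=\vartheta_4^2/\vartheta_3^2$ satisfies
$$\ln(1/q)=\pi\,\frac{\operatorname{AGM}(1,k')}{\operatorname{AGM}\bigl(1,\sqrt{1-k'^2}\bigr)}.$$
Setting $k'=\tau^{-2}$ shows that $R(\ell_\tau)=\tau$.

For the lower bound, take $\ell=\ell_\tau+1/a$, and let $\delta$ be the indicator of the $\varepsilon$-neighborhood of $\ell\mathbb Z$. Then $g/(2\varepsilon)\to\Theta_\ell$ as $\varepsilon\downarrow0$. The grid $(\ell/2)\mathbb Z\cap[-a,a]$, with letter 1 on $\ell\mathbb Z$, gives $\tau_w\ge R(\ell)>\tau$. Hence
$$n_{\max}\ge2\lfloor2a/\ell\rfloor=4a/\ell_\tau-O(1).$$

For the upper bound, take $\ell=\ell_\tau-1/a$. For large $a$, we have $R(\ell)\le\tau-c_\tau/a$ with some $c_\tau>0$. Let $G$ consist of the terms of $\Theta_\ell$ with $|j\ell|\le a+2\sqrt{\ln a}$. On $[-a,a]$, the omitted terms sum to $O(a^{-2})$, while $\Theta_\ell$ is bounded away from zero. So the ratio of $\max G$ to $\min G$ on this interval is at most $R(\ell)(1+O(a^{-2}))\le\tau$ for large $a$. The number of terms is $J=2a/\ell_\tau+O(\sqrt{\ln a})$, and (11) completes the proof. ∎

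**Remark 4.3 (perturbations).** While $k_0,k_1>0$, the set of equilibria does not depend on the transmitter's priors and costs. The robustness found in [1] therefore extends to all randomized equilibria. Perturbing the receiver has a different effect: any move of $\tau$ away from one leaves only finitely many patterns.

### A. Motivating Examples

*1) Subjective Priors:* Theorems 4.2 and 4.3 apply for every transmitter prior, after exchanging the indices if $\tau<1$. For $\tau=2$, we have $\ell_\tau\approx3.32$, so $n_{\max}$ grows like $1.2a$.

*2) Biased Transmitter Cost Function:* If $\alpha<1/2$, every equilibrium is non-informative. If $\alpha>1/2$, at least three informative equilibria exist. In that case infinitely many patterns occur exactly when the hypotheses are equally likely.

## V. CONCLUSION

For deterministic signals and noise in class (A), the Stackelberg classification of [1] holds in every game exactly when $1/\psi'$ is convex on $(0,\infty)$. For Gaussian noise and $k_0,k_1>0$, the informative Nash equilibrium of [1] is the first member of a hierarchy of randomized equilibria. We determined the form of these equilibria, the condition for each pattern to occur, and the asymptotic length of the hierarchy.

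One question remains open. A Nash equilibrium in this hierarchy is determined by its pattern and its false alarm probability, but we have not shown that the pattern alone determines it.
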